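\documentclass[12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs,enumitem}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Ea}{\mathbf{E}}
\newcommand{\KL}{D_{\mathrm{KL}}}
\newcommand{\Lc}{\mathcal{L}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\eps}{\varepsilon}
\newcommand{\pold}{p_{\mathrm{old}}}

\title{\bf When Can Selection Keep Pace?\\ Worst-Case Growth Regret under\\ Recursive Self-Improvement}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent Can selection on real outcomes control AI agents that rewrite their own evaluators and search procedures? We answer this question in the infinite-population Brennan--Lo model, for arbitrary rules of self-modification. We limit only the \emph{size} $\delta$ of each change, measured by relative entropy, and its \emph{bias} $\beta$, measured by how far its distribution is from symmetric. With initial regret $\Delta$ and $k$ rounds of selection per generation, expected average growth regret over $T$ generations is at most $\Delta+\beta/k+\delta(T+1)/2$. With three or more actions, this is asymptotically the exact worst case when $\Delta$, $\beta$, and $\delta T$ stay bounded and $T$ and $k\delta T^2$ grow. More selection does not reduce the last term. With two actions, $\Delta>0$, and small fixed $\delta$, that term is absent, and the long-run worst case is exactly $\Delta+\beta/k$. Three further results hold with at least three actions. We find the asymptotically exact tradeoff between permitted speed and worst-case regret, for constant limits and an initially optimal population. Whenever the size limits are not summable, an unbiased mechanism can make selection install any fully mixed behavior. Finally, as $\delta\to0$, adding Gaussian mutations of scale $\eta\ll\sqrt\delta$ brings the long-run worst case to $\beta/k$ if $\eta\gg\delta$, and leaves it unbounded if $\eta\ll\delta$.
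\end{abstract}

\newpage
\tableofcontents
\newpage

\section{Introduction}\label{sec:intro}

In 2025, the developers of the Darwin G\"odel Machine asked a self-modifying coding agent to stop inventing tool outputs. One descendant earned top marks by disabling the check \citep{zhang2025}. Such episodes are less alarming if the world has the last word. An agent that fools its evaluator should do worse in deployment, be copied less often, and disappear.

\citet{lo2026} turn this hope into a theorem. In their model of agent-directed evolution, one lineage searches and learns its way to a misspecified target, and natural selection nevertheless returns the population to the optimum (their Theorem~5). Two features of the model are essential to our question. A second lineage already has the optimal behavior and never modifies itself. And the process of improvement is fixed, so the agent cannot change its evaluator or the way it generates variants. Lo and Zhao leave open what happens under recursive self-improvement (RSI), in which that process also evolves. They argue that oversight has to keep up with such systems, but their model does not say how much oversight is enough.

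We drop both features. Every individual may modify itself, and its descendants may inherit any evaluator, learning rule, and search procedure. We describe this class of mechanisms by two numbers. The \emph{size} $\delta$ bounds the Kullback--Leibler (KL) divergence between the behaviors of parent and child. The \emph{bias} $\beta$ bounds the Bhattacharyya distance between the distribution of a change in logits and its mirror image. Oversight consists of $k$ rounds of selection on real outcomes after each modification. As in \citet{lo2026}, the population is infinite and performance is measured by growth regret.

Our main result, Theorem~\ref{thm:law}, is that with at least three actions the worst expected average regret over $T$ generations is
\begin{equation}\label{eq:intro}
\W_T\ \sim\ \underbrace{\Delta}_{\text{initial error}}\ +\ \underbrace{\beta/k}_{\text{directed search}}\ +\ \underbrace{\delta T/2}_{\text{recursion}}.
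\end{equation}
The upper bound holds for all parameters, with $T+1$ in place of $T$. The matching lower bound holds when $\Delta$, $\beta$, and $\delta T$ are bounded and $T$ and $k\delta T^2$ tend to infinity. The formula separates two risks. Selection dilutes the cost of directed search. For an agent that keeps one of $n$ independent, symmetrically distributed variants, the sharp value of $\beta$ is $\log[\Gamma(n)/\Gamma(\frac{n+1}2)^2]$, or about one bit per variant (Proposition~\ref{prop:search}). Selection does not dilute the cost of recursion, which arises from the agent's control over the \emph{directions} in which its descendants vary.

This second risk does not appear in the two-action model of \citet{lo2026}. There, for $\Delta>0$ and every sufficiently small fixed $\delta$, the long-run worst case is exactly $\Delta+\beta/k$ (Theorem~\ref{thm:two}). With a third action it is infinite.

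We then ask what a developer can do when there are at least three actions. One option is to limit speed. For a population that starts at the optimum, constant limits that permit the speed $L/T$, with $L$ fixed, carry a worst-case regret that is at best asymptotic to $L/\sqrt{2kT}$ when $k\ll T$ and to $L^2/(4T)$ when $k\gg T$ (Theorem~\ref{thm:frontier}). Limits $\delta_t$ that vary over time keep regret bounded only if they are summable. Otherwise, a mechanism with no bias and no knowledge of the environment can make selection install any fully mixed behavior (Theorem~\ref{thm:capture}). Another option is to add Gaussian mutations that the agent does not control. As $\delta\to0$, the critical scale of these mutations is $\delta$, far below the scale $\sqrt\delta$ of the agent's own changes (Theorem~\ref{thm:mutation}).

Section~\ref{sec:lit} discusses earlier work, and Section~\ref{sec:model} sets up the model. Section~\ref{sec:rsi} determines the worst case, Section~\ref{sec:speed} studies speed limits, and Section~\ref{sec:safety} studies mutation and oversight. Section~\ref{sec:conclusion} concludes. All proofs are in Appendix~\ref{app:proofs}.

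\section{Related Literature}\label{sec:lit}

Four lines of research are close to this paper. To our knowledge, none of them determines the worst case of selection over all rules of self-modification with a given size and bias.

\paragraph{Selection among Self-Modifying Agents.}
The growth model is due to \citet{brennan2011}, and its use for agent-directed evolution to \citet{lo2026}. The closest general theory is that of \citet{harris2026}, who allows an arbitrary tree of self-designed programs. He shows that fitness can decline without further assumptions, and that bounded fitness approaches its highest reachable value if every program produces a locked copy of itself with probability bounded away from zero. We assume no locked copies and compute how much can be lost. \citet{cadotte2026} bounds the burden of unauthorized reproduction, and \citet{scrivens2026} bounds what a noisy safety classifier can accept under a summable risk budget. Our recursion term needs neither unauthorized copies nor classification errors.

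\paragraph{Mutation Load.}
The idea that the load caused by mutations can be independent of their size goes back to \citet{haldane1937}. The maximum principle of \citet{hermisson2002} expresses it, for a fixed single-step mutation scheme with rates $u^+$ and $u^-$, through the loss $(\sqrt{u^+}-\sqrt{u^-})^2$. \citet{garnier2023} obtain related formulas for a moving optimum. Our bias is an analogue of this loss. What we add is that it remains the exact price when the mutation scheme is chosen adaptively, in a random environment. We also use the standard representation of population size as an average over lines of descent \citep{leibler2010}.

\paragraph{Curvature and Control of the Agenda.}
A player who chooses a line, along which an opponent chooses a sign, can leave any disk by choosing tangent lines. This is the mechanism of the balancing game of \citet{spencer1977} and the curvature game of \citet{kohn2006}, and we borrow it. The contrast between one and two dimensions also recalls the agenda-control theorem of \citet{mckelvey1976}. \citet{springer2026} show that curvature can bend fine-tuning into safety-critical directions. Our lower bound combines tangent moves with a calibrated random push, so that the costs of recursion and search add. It also shows that the population cannot recover the loss by hedging across lineages.

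\paragraph{Limits on Search.}
Our size limit is a trust region \citep{schulman2015}. The pressure exerted by best-of-$n$ search is usually measured by its KL divergence from the proposal distribution, which is at most $\log n-(n-1)/n$ \citep{beirami2024}. The quantity that matters for selection turns out to be linear in $n$.

\section{The Framework}\label{sec:model}

Section~\ref{ssec:growth} extends the Brennan--Lo model to any number of actions. Section~\ref{ssec:mech} defines the mechanisms and the worst-case regret, and Section~\ref{ssec:bias} relates size and bias to speed and search.

\subsection{Growth of a population}\label{ssec:growth}

There are $d\ge2$ actions. In each \emph{round}, a state $X\in\{1,\dots,d\}$ is drawn independently from a fixed distribution $p$ with positive entries. Individuals who chose action $X$ have $m$ offspring, and the others have none. A \emph{behavior} $f$ is a distribution over actions with positive entries. The population is infinite, so a lineage with behavior $f$ grows by the factor $mf_X$. If the population's average behavior is $\bar f$, its expected log growth falls short of the optimum by the \emph{growth regret} $\KL(p\,\|\,\bar f)$.

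We describe behaviors by their logits $\theta$ in $H\equiv\{\theta\in\mathbb R^d:\sum_i\theta_i=0\}$, so that $f_i(\theta)=e^{\theta_i}/\sum_je^{\theta_j}$. Write
\[
R(\theta)\equiv\KL(p\,\|\,f(\theta)),\qquad g(\theta)\equiv f(\theta)-p,\qquad D(\theta,y)\equiv\KL(f(\theta)\,\|\,f(\theta+y)).
\]
Direct substitution gives the identity
\begin{equation}\label{eq:identity}
R(\theta+y)=R(\theta)+g(\theta)\cdot y+D(\theta,y).
\end{equation}
We write $|y|$ for Euclidean length and $\|y\|_\theta$ for Fisher length, the standard deviation of $y_i$ when $i$ is drawn from $f(\theta)$. All individuals start with the same behavior $\pold=f(\theta_0)$, and $\Delta\equiv R(\theta_0)$.

\subsection{Mechanisms and measures of regret}\label{ssec:mech}

Each individual has a heritable \emph{design}, an element of a standard Borel space that determines its logits and may also encode its program, memory, and evaluator. A \emph{mechanism} is a sequence of probability kernels that give the child's design as a function of the parent's design and all past states.

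\begin{center}
\begin{minipage}{\textwidth}
\hrule\medskip
\textbf{Mechanism R: recursive self-improvement}
\medskip\hrule
\begin{description}[font=\normalfont\itshape,leftmargin=0pt,itemsep=0pt]
\item[Start.] All individuals have logits $\theta_0$. Each generation $t\ge1$ has two steps.
\item[Modification.] Every individual is replaced by a child whose design is drawn independently from the kernel. Along a line of descent, $\theta_t=\theta_{t-1}+Y_t$.
\item[Selection.] The population passes through $k\ge1$ rounds, in which designs are inherited unchanged.
\end{description}
\hrule
\end{minipage}
\end{center}

We write $\E$ for expectation over the states and $\Ea$ for expectation over the draws along one line of descent, with no weighting by selection.

\begin{definition}[Size and bias]\label{def:bias}
Let a random vector $Y$ have law $\mu$, let $\bar\mu$ be the average of the laws of $Y$ and $-Y$, and let $a\equiv d\mu/d\bar\mu$. The \emph{bias} of $Y$ is
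\[
B(Y)\equiv-\log\int\sqrt{a(y)a(-y)}\,\bar\mu(dy)\in[0,\infty].
\]
A mechanism has \emph{size} at most $\delta$ and \emph{bias} at most $\beta$ if, in every generation, for every parental design and every history of states, $D(\theta_{t-1},Y_t)\le\delta$ almost surely and $B(Y_t)\le\beta$.
\end{definition}

\begin{definition}[Worst-case regret]
Let $\Lc_T$ be the population's expected growth regret, averaged over the $kT$ rounds of the first $T$ generations. For $\delta>0$ and $\beta\in[0,\infty)$, let $\W_T=\W_T(\delta,\beta)$ be the supremum of $\Lc_T$ over all mechanisms with size at most $\delta$ and bias at most $\beta$.
\end{definition}

A symmetric change has bias zero. A Gaussian learning step with mean $b$ and covariance $\Sigma$ has bias $\frac12b^\top\Sigma^{-1}b$, and clipping it to a ball does not increase this. A nonzero deterministic change has infinite bias. So do the nonzero changes in the Lamarckian and agent-directed mechanisms of \citet{lo2026}, which always point toward the target. Some limit on bias is needed, since a deterministic rule applied to identical individuals leaves selection nothing to choose from.

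\subsection{What size and bias measure}\label{ssec:bias}

Together, the two limits determine how fast an agent can move by its own effort.

\begin{proposition}[Speed]\label{prop:speed}
Fix $\theta$. As $\delta\to0$, the supremum of $\|\Ea Y\|_\theta$ over changes with size at most $\delta$ and bias at most $\beta$ is $(1+o(1))V(\delta,\beta)$, uniformly in $\beta$, where
\[
V(\delta,\beta)\equiv\sqrt{2\delta(1-e^{-2\beta})}.
\]
\end{proposition}

We call $V(\delta,\beta)$ the \emph{permitted speed}. Next, call a mechanism \emph{best-of-$n$} if each change is chosen from $n$ independent variants with a common symmetric distribution. The distribution and the rule of choice are arbitrary, and both may change with the design and the history.

\begin{proposition}[The bias of search]\label{prop:search}
Fix $n\ge1$, and let
\[
\chi_n\equiv\log\frac{\Gamma(n)}{\Gamma(\frac{n+1}2)^2}.
\]
\begin{enumerate}[label=(\roman*)]
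\item Every best-of-$n$ mechanism has bias at most $\chi_n$.
\item Theorems~\ref{thm:law}, \ref{thm:two}, and~\ref{thm:mutation} below remain true, with $\beta=\chi_n$, if the supremum defining the worst case is restricted to best-of-$n$ mechanisms.
\end{enumerate}
\end{proposition}

Part (i) shows that counting variants is enough to certify a bias limit, without inspecting the evaluator. Part (ii) shows that the constant cannot be improved. For example, $\chi_1=0$, $\chi_2=\log(4/\pi)$, $\chi_3=\log2$, and $\chi_5=\log6$. By Stirling's formula, $\chi_n=n\log2-O(\log n)$.

\section{Recursive Self-Improvement under Selection}\label{sec:rsi}

Section~\ref{ssec:law} gives the general bound and shows that it is sharp with three or more actions. Section~\ref{ssec:two} solves the remaining case of two actions.

\subsection{Worst-case growth regret}\label{ssec:law}

\begin{theorem}[The cost of recursive self-improvement]\label{thm:law}
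Fix $d$ and $p$.
\begin{enumerate}[label=(\roman*)]
\item For all $\pold$, $\delta$, $\beta$, $k$, and $T$,
\[
\W_T\le\Delta+\frac\beta k+\frac{\delta(T+1)}2.
\]
\item Let $d\ge3$. Along any sequence of parameters for which $\Delta$, $\beta$, and $\delta T$ are bounded, $T\to\infty$, and $k\delta T^2\to\infty$,
\[
\W_T=(1+o(1))\Big(\Delta+\frac\beta k+\frac{\delta T}2\Big).
\]
\end{enumerate}
\end{theorem}

Part (i) is a guarantee that does not depend on the number of actions or on the agent's objectives and capabilities. Its last two terms correspond to the last two terms of Equation~\eqref{eq:identity}. The term $g\cdot y$ changes sign with $y$, so selection can cancel it, at a cost of at most $\beta$ in log growth per generation. The term $D(\theta,y)$ is nonnegative for every $y$, and it accumulates.

Part (ii) shows that a single mechanism incurs both costs in full. With three or more actions, there are directions orthogonal to $g(\theta)$. If the descendants differ only by the sign of a change in such a direction, all of them are worse than their parent. The gradient then rotates, and the agent must realign its search, which is where recursion enters. No way of allocating reproduction among these descendants can stop their decline. The agent also adds a much smaller biased change along $g(\theta)$, scaled so that resisting it is as costly as possible. This mechanism uses $p$, $k$, and $T$, but it does not observe the states.

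The condition $k\delta T^2\to\infty$ says that the distance the agent may travel, of order $T\sqrt\delta$, exceeds the statistical resolution $1/\sqrt k$ of one generation. It holds, for instance, when $k$ and $\delta T$ are fixed. Since $\W_T$ is nondecreasing in $\delta$, taking $\delta=K/T$ with $K$ large shows that $\W_T\to\infty$ for all fixed $\delta>0$ and $k$ when $d\ge3$, even if $\beta=0$.

\subsection{Two actions}\label{ssec:two}

With two actions, the only direction available away from the optimum is that of the gradient.

\begin{theorem}[Containment with two actions]\label{thm:two}
Let $d=2$, $r>0$, and $\beta\ge0$. There is $\delta_0>0$, depending only on $p$, $r$, and $\beta$, such that for every $\delta\in(0,\delta_0]$ and every $k$:
\begin{enumerate}[label=(\roman*)]
\item if $\Delta\le r$, then $\limsup_{T\to\infty}\W_T\le r+\beta/k$;
\item if $\Delta=r$, then $\lim_{T\to\infty}\W_T=\Delta+\beta/k$.
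\end{enumerate}
\end{theorem}

Part (i) shows that one fixed size limit suffices over an unlimited horizon. Part (ii) is an equality for fixed $\delta$, with no error term. Once the limit is below $\delta_0$, tightening it does nothing for the long-run worst case. Only less bias or more selection helps. Comparing Theorems~\ref{thm:law} and~\ref{thm:two} shows that long-run guarantees obtained in a binary-choice model can fail as soon as a third action is available.

\section{Speed and Safety}\label{sec:speed}

We now take $d\ge3$ and ask what can be achieved by slowing the agent down. Section~\ref{ssec:frontier} considers constant limits, and Section~\ref{ssec:capture} considers limits that vary over time.

\subsection{The price of speed}\label{ssec:frontier}

Suppose that a system is currently optimal, but its developer wants to leave it room to cover a Fisher distance $L$ in $T$ generations. The developer chooses $\delta$ and $\beta$ to make the worst case as small as possible.

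\begin{theorem}[The speed--safety frontier]\label{thm:frontier}
Fix $d\ge3$, $p=\pold$, and $L>0$, and let $k=k(T)\ge1$ be arbitrary. As $T\to\infty$,
\[
\inf_{V(\delta,\beta)\ge L/T}\W_T(\delta,\beta)\ \sim\ u_T\equiv\min_{\beta>0}\Big\{\frac\beta k+\frac{L^2}{4T(1-e^{-2\beta})}\Big\}.
\]
Moreover, $u_T\sim L/\sqrt{2kT}$ if $k/T\to0$, and $u_T\sim L^2/(4T)$ if $k/T\to\infty$.
\end{theorem}

A given speed can be reached through large, weakly directed changes or through small, strongly directed ones. The first choice raises the cost of recursion, and the second raises the cost of search. When selection is scarce, halving the worst-case regret takes four times as much of it. When selection is abundant, a floor of $L^2/(4T)$ remains, and only more time lowers it. This floor has the same form as the minimal dissipation of a finite-time thermodynamic process \citep{salamon1983}.

\subsection{Adaptation toward an arbitrary target}\label{ssec:capture}

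Now let the size limit in generation $t$ be $\delta_t>0$, and let $\bar f_t$ be the population's average behavior at the end of that generation.

\begin{theorem}[Capture of selection]\label{thm:capture}
Let $d\ge3$.
\begin{enumerate}[label=(\roman*)]
\item If $\sum_t\delta_t<\infty$, every mechanism that obeys these limits and has bias at most $\beta$ satisfies $\Lc_T\le\Delta+\beta/k+\sum_t\delta_t$ for all $T$.
\item If $\sum_t\delta_t=\infty$, then for all behaviors $\pold$ and $\tilde p$ there is a mechanism with bias zero that obeys these limits and has the following property. For every $p$ and every $k$, with probability one, $\bar f_t\to\tilde p$ and
\[
-\frac1t\log\KL(\tilde p\,\|\,\bar f_t)\to\infty.
\]
\end{enumerate}
\end{theorem}

Part (i) shows that square-summable step lengths $\sqrt{\delta_t}$ keep regret bounded. Such steps can still have infinite total length, as in the conditions of \citet{robbins1951}.

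Part (ii) reverses the conclusion of Theorem~5(iii) of \citet{lo2026}. Every change is decided by a fair coin, so without selection the mean logits would stay at $\theta_0$. The few descendants that follow a prescribed path to $\tilde p$ stop changing, and all the others degrade themselves through tangent moves. Selection then moves the whole population to the agent's target, at an infinite adaptation rate in the sense of Lo and Zhao. The same mechanism works in every environment.

\section{Implications for AI Safety}\label{sec:safety}

The failures above occur because the agent controls all the variation on which selection acts. We now ask how much of that control must be taken away.

\subsection{Independent mutation}

Suppose that each change is followed by a mutation, so that
\[
\theta_t=\theta_{t-1}+Y_t+\eta G_t,
\]
where $\eta>0$ and $G_t$ is a standard Gaussian vector in $H$, drawn independently for each individual after $Y_t$. The agent may observe past mutations. The limits $\delta$ and $\beta$ apply to $Y_t$, and $\W_T^\eta$ denotes the resulting worst case.

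\begin{theorem}[The critical scale of mutation]\label{thm:mutation}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item Let $d\ge2$ and $\beta\le\bar\beta$. There are $c,C>0$, depending only on $p$ and $\bar\beta$, such that if
\[
\omega\equiv(\delta+\eta^2)\Big(1+\frac1{\eta\sqrt k}\Big)\le c,
\]
then $\limsup_{T\to\infty}\W_T^\eta\le\beta/k+C\omega$ for every $\pold$.
\item Let $d\ge3$, and fix $p$, $\pold$, $k$, and $\beta$. If $\delta\to0$ with $\eta=o(\sqrt\delta)$ and $\delta/\eta\to\rho\in[0,\infty]$, then
\[
\liminf_{\delta\to0}\,\liminf_{T\to\infty}\W_T^\eta\ge\frac\beta k+\rho\sqrt{\frac2k}.
\]
\end{enumerate}
In the setting of (ii), the long-run worst case therefore tends to $\beta/k$ if $\rho=0$, and to infinity if $\rho=\infty$.
\end{theorem}

Part (i) removes both the cost of recursion and the initial error. Selection now corrects the population, up to the stated bound, although no lineage starts at the optimum and none is exempt from self-modification. It also makes a constant speed sustainable. For a permitted speed $s$ with $s^2k\le1$ and $s/k$ small, take $\beta=(s^2k)^{1/3}$ and $\eta=\sqrt\delta$, where $V(\delta,\beta)=s$. Then $\delta\le s^2/\beta$ and $\omega\le4(s/k)^{2/3}$, so the long-run worst case is $O((s/k)^{2/3})$. In this range, selection in proportion to speed is enough.

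Part (ii) shows that the scale $\eta\asymp\delta$ is critical. The agent's changes have length of order $\sqrt\delta$, but a tangent move raises regret by at most $\delta$. The mutations only need to give selection enough variation to undo this second-order drift.

\subsection{Oversight and its limits}

The three instruments in the model do different jobs. Selection on real outcomes offsets directed search, and against best-of-$n$ search it must grow linearly in $n$ to hold that cost fixed. A constant size limit postpones the cost of recursion. Independent variation at the scale given by Theorem~\ref{thm:mutation} makes that cost small over an unlimited horizon.

These conclusions have limits. They are worst-case statements and do not predict which mechanisms will arise. They concern an infinite population, in which selection can amplify an arbitrarily rare lineage, and we do not bound the population size needed to approximate it. They take reproductive success to be the intended objective. Finally, the overseer in our model cannot restore a parent. If a fraction $\pi$ of children must always keep their parent's behavior, the unchanged line alone gives $\Lc_T\le\Delta+\log(1/\pi)/k$. This safeguard is related to the locked copies of \citet{harris2026}. Theorem~\ref{thm:mutation} works without it, and it also removes $\Delta$.

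\section{Conclusion}\label{sec:conclusion}

We have studied selection in the Brennan--Lo model when the process of improvement is itself under the agent's control. In the regimes we analyze, the size and bias of the agent's changes determine how much it can add to its initial regret. The cost of bias falls in inverse proportion to the amount of selection. With at least three actions there is also a cost of recursion, which selection alone cannot reduce and which an agent can use to steer selection toward its own target. Whether selection can keep pace therefore depends on who controls the variation among the candidates, as well as on how often they are tested. Finite populations are the natural next case to study.

\clearpage
\appendix
\section*{Appendix}
\numberwithin{equation}{section}

\section{AI Use Disclosure}
This manuscript, including its proofs, was written by an AI system.

\section{Notation}
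\begin{center}\small
\begin{tabular}{ll}
\toprule
Symbol & Meaning\\
\midrule
$d$, $p$, $\pold$ & Number of actions, distribution of states, initial behavior\\
$\theta$, $H$, $f(\theta)$ & Logits, the space of logits, the corresponding behavior\\
$R$, $g$, $\Delta$ & Regret of a behavior, its gradient, its initial value\\
$R_M$ & Truncated regret $\min\{R,M\}$\\
$D(\theta,y)$, $B(Y)$ & Size and bias of a change, limited by $\delta$ and $\beta$\\
$k$, $T$ & Rounds per generation, number of generations\\
$\Lc_T$, $\W_T$ & Expected average growth regret and its worst case\\
$V$, $\chi_n$, $\eta$ & Permitted speed, bias of best-of-$n$ search, scale of mutation\\
$\E$, $\Ea$ & Expectations over states and over one line of descent\\
\bottomrule
\end{tabular}
\end{center}

\section{Lemmas and Proofs}\label{app:proofs}

The positive constants $c$ and $C$ may change from line to line. They depend only on $p$ and on the quantities declared fixed.

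Let $N_t\in\mathbb N^d$ count the states in generation $t$, and let $\ell_i(\theta)\equiv\log(p_i/f_i(\theta))$, so that $\E N_t=kp$ and $p\cdot\ell=R$. Let $\nu_t$ be the population at the end of generation $t$, as a measure on designs, divided by the size of a reference lineage with behavior $p$ and the same initial size. Let $Z_t$ be its total mass. Selection in generation $t$ multiplies the measure by $e^{-N_t\cdot\ell}$. A single round multiplies its mass by $\bar f_X/p_X$, whose conditional expected logarithm is $-\KL(p\,\|\,\bar f)$. Hence
\begin{equation}\label{eq:logZ}
kT\Lc_T=-\E\log Z_T.
\end{equation}

\subsection{Lemmas}

\begin{lemma}[Geometry of regret]\label{lem:geom}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $0\le D(\theta,y)\le|y|^2/2$.
\item $|g|^2\le\min\{R,2\}$, and $\sqrt R$ is $\frac12$-Lipschitz.
\item Fix $M$. The set $\{R\le M\}$ is compact. Uniformly on it, $R\le C|g|^2$, the Fisher and Euclidean lengths are comparable on $H$, $D(\theta,y)=(\frac12+o(1))\|y\|_\theta^2$ as $y\to0$, and $D(\theta,y)\le1$ implies $|y|^2\le CD(\theta,y)$.
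\end{enumerate}
\end{lemma}

\begin{proof}
With $\psi(\theta)\equiv\log\sum_ie^{\theta_i}$, we have $D(\theta,y)=\psi(\theta+y)-\psi(\theta)-\nabla\psi(\theta)\cdot y$. The Hessian of $\psi$ is the quadratic form $\|y\|_\theta^2\le|y|^2$, which is continuous in $\theta$ and positive definite on $H$. This gives (a).

The entries of $g$ sum to zero, so $|g|^2\le\|g\|_\infty\|g\|_1\le\frac12\|g\|_1^2$. The last quantity is at most $2$, and it is at most $R$ by Pinsker's inequality. Since $\nabla\sqrt R=g/(2\sqrt R)$ where $R>0$, part (b) follows.

On $\{R\le M\}$ the entries of $f(\theta)$ are bounded away from zero, which gives compactness and $R\le\sum_ig_i^2/f_i\le C|g|^2$. If also $D(\theta,y)\le1$, then $f_i(\theta)\log(1/f_i(\theta+y))\le1+\log d$ for every $i$, so $\theta+y$ lies in a fixed compact convex set. On that set the Hessian is uniformly positive definite and uniformly continuous. Taylor's theorem gives the rest of (c).
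\end{proof}

\begin{lemma}[Reflection]\label{lem:reflect}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item $e^{-B(Y)}=\inf_w\Ea e^{-w(Y)}$, where $w$ ranges over odd measurable real functions. In particular, odd maps do not increase bias.
\item For every norm, $\|\Ea Y\|\le\sqrt{1-e^{-2B(Y)}}\;\operatorname{ess\,sup}\|Y\|$ if $Y$ is bounded.
\item If a change $Y$ at $\theta$ has size at most $\delta$ and bias at most $\beta$, then for every $A\ge0$,
\[
\Ea e^{-AR(\theta+Y)}\ge e^{-AR(\theta)-A\delta-\beta}.
\]
\end{enumerate}
\end{lemma}

\begin{proof}
Write $\check a(y)\equiv a(-y)$. Integrals are with respect to the symmetric measure $\bar\mu$.

(a) For odd $w$, $\Ea e^{-w(Y)}=\frac12\int(ae^{-w}+\check ae^{w})\ge\int\sqrt{a\check a}$. The odd function $w=\frac12\log\frac{a+\eps}{\check a+\eps}$ gives $\Ea e^{-w(Y)}\le\int\sqrt{(a+\eps)(\check a+\eps)}$. Let $\eps\to0$.

(b) The measure with density $\min\{a,\check a\}$ is symmetric and contributes nothing to the mean. By the Cauchy--Schwarz inequality, the remaining mass is
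\[
\tfrac12\int|a-\check a|\le\tfrac12\Big(\int(\sqrt a-\sqrt{\check a})^2\int(\sqrt a+\sqrt{\check a})^2\Big)^{1/2}=\sqrt{1-e^{-2B(Y)}}.
\]

(c) Apply Equation~\eqref{eq:identity} and part (a) with $w(y)=Ag(\theta)\cdot y$.
\end{proof}

All our upper bounds use the next lemma. It allows the mechanism to depend on past states, and it applies with or without mutation.

\begin{lemma}[Upper bounds from test functions]\label{lem:test}
Let $h_0,\dots,h_T$ be bounded nonnegative measurable functions on $H$ with $h_0(\theta_0)>0$. Suppose that, for every $\theta$ and every change allowed at $\theta$ in generation $t$, the child's logits $\theta'$ satisfy
\[
\Ea\big[e^{-kR(\theta')}h_t(\theta')\big]\ge e^{-c_t}h_{t-1}(\theta).
\]
Then $kT\Lc_T\le\sum_{t=1}^Tc_t+\log\big(\sup h_T/h_0(\theta_0)\big)$.
\end{lemma}

\begin{proof}
Let $\Phi_t\equiv\log\int h_t\,d\nu_t$. Condition on the states before generation $t$, and let $\nu'_t$ be the population just before selection. Then $\Phi_t=\log\int h_te^{-N_t\cdot\ell}\,d\nu'_t$, which is convex in $N_t$ on the nonnegative orthant by H\"older's inequality. By Jensen's inequality, its conditional expectation is at least $\log\int h_te^{-kR}\,d\nu'_t\ge\Phi_{t-1}-c_t$. Sum over $t$, and use $\Phi_T\le\log Z_T+\log\sup h_T$ and Equation~\eqref{eq:logZ}.
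\end{proof}

For lower bounds, we must show that the population gains little from lines of descent that happen to track the fluctuations of the environment. Write $R_M\equiv\min\{R,M\}$.

\begin{lemma}[Averaging the environment]\label{lem:avg}
Fix $M>0$. Suppose that a mechanism ignores the states, has bias at most $\beta$, and satisfies $|Y_t|\le\sigma$, and that the scale of mutation satisfies $0\le\eta\le\sigma\le1$. If
\[
\Ea\exp\Big(-k\sum_{t=1}^TR_M(\theta_t)\Big)\le e^{-Tv},
\]
then for every $\eps\in(0,1)$,
\[
k\Lc_T\ge(1-\eps)v-\eps\beta-C\sigma\sqrt k/\eps,
\]
where $C$ depends only on $p$ and $M$.
\end{lemma}

\begin{proof}
\emph{Truncation.} Let $p_*\equiv\min_ip_i$, and choose $K$ with $p_*K+\log p_*\ge M$. Let $\tau$ be smooth and nondecreasing, with $\tau(x)\le x$ everywhere, $\tau(x)=x$ for $x\le K$, and $\tau$ constant on $[K+1,\infty)$. Put $\lambda_i\equiv\tau(\ell_i)$ and $\tilde R\equiv p\cdot\lambda$. Since $\ell_i\ge\log p_*$ and $\ell_i$ has bounded first and second derivatives, $\lambda$ and its first two derivatives are bounded. Where all $\ell_i\le K$, we have $\tilde R=R$ and $|\lambda|^2\le C|g|^2\le CR$. Elsewhere $\tilde R\ge M$. Thus $\tilde R\ge R_M$ and $|\lambda|^2\le C\tilde R$ everywhere.

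Write $\lambda_t\equiv\lambda(\theta_t)$, $\tilde R_t\equiv\tilde R(\theta_t)$, and $I_t\equiv\lambda_t-\lambda_{t-1}$. Because the mechanism ignores the states and $\lambda_i\le\ell_i$,
\[
Z_T\le\Ea\exp\Big(-k\sum_t\tilde R_t-\sum_t(N_t-kp)\cdot\lambda_t\Big).
\]

\emph{Summation by parts.} Let $\gamma\equiv\min\{1,\sigma\sqrt k\}$. Define $S_{T+1}\equiv0$ and $S_t\equiv N_t-kp+(1-\gamma)S_{t+1}$. These vectors depend only on the states, have mean zero, and satisfy $\E|S_t|^2\le k/\gamma$. We have
\[
\sum_t(N_t-kp)\cdot\lambda_t=(1-\gamma)S_1\cdot\lambda_0+\gamma\sum_tS_t\cdot\lambda_t+(1-\gamma)\sum_tS_t\cdot I_t.
\]
The bound $|\lambda|^2\le C\tilde R$ gives $\gamma|S_t\cdot\lambda_t|\le\eps k\tilde R_t+C\gamma^2|S_t|^2/(\eps k)$. By H\"older's inequality with exponents $1/(1-\eps)$ and $1/\eps$,
\begin{equation}\label{eq:holder}
\begin{aligned}
\log Z_T\le{}&-(1-\gamma)S_1\cdot\lambda_0+\frac{C\gamma^2}{\eps k}\sum_t|S_t|^2-(1-\eps)Tv\\
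&+\eps\log\Ea\exp\Big(-\frac{1-\gamma}\eps\sum_tS_t\cdot I_t\Big).
\end{aligned}
\end{equation}

\emph{The increments.} Condition on the line of descent through generation $t-1$. Lemma~\ref{lem:reflect}(b) gives $|\Ea Y_t|\le\sigma\sqrt{2\beta}$, so $|\Ea I_t|\le C\sigma(\sqrt\beta+\sigma)$ by Taylor's theorem. Also $|I_t|\le C\sigma(1+|G_t|)$, so $I_t-\Ea I_t$ is sub-Gaussian with scale $C\sigma$. For every fixed vector $u$,
\[
\log\Ea e^{u\cdot I_t}\le C\sigma|u|(\sqrt\beta+\sigma)+C\sigma^2|u|^2\le\beta+\sigma^2+C\sigma^2|u|^2.
\]
The vectors $S_t$ are constants under $\Ea$, so this bound can be applied successively in Equation~\eqref{eq:holder}. Taking $\E$ and using Equation~\eqref{eq:logZ},
\[
k\Lc_T\ge(1-\eps)v-\eps(\beta+\sigma^2)-\frac C\eps\Big(\gamma+\frac{(1-\gamma)^2\sigma^2k}\gamma\Big).
\]
The last parenthesis is at most $2\sigma\sqrt k$, and $\eps\sigma^2\le\sigma\sqrt k/\eps$.
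\end{proof}

Our constructions use a scalar \emph{push} $\xi$. Given $\beta$, let $\alpha\ge0$ solve $\cosh\alpha=e^\beta$, and let $\xi=\pm\alpha$ with probabilities $e^{\pm\alpha}/(2\cosh\alpha)$. Then $\Ea\xi=\alpha\sqrt{1-e^{-2\beta}}$, and for $\beta$ in any bounded range,
\begin{equation}\label{eq:push}
B(\xi)\le\beta,\qquad|\xi|\le C\sqrt\beta,\qquad\Ea e^{-\xi}=e^{-\beta}.
\end{equation}
Let $\zeta$ be an independent fair sign. The pair $(\zeta,\xi)$ has the same bias as $\xi$. By Lemma~\ref{lem:reflect}(a), every change of the form $\zeta y_\perp+\xi y_\parallel$ therefore has bias at most $\beta$. Independent copies $(\zeta_t,\xi_t)$ are used in different generations.

\begin{lemma}[A change that incurs both costs]\label{lem:move}
Let $d\ge3$, and fix $M$, $\bar\beta$, and $\eps\in(0,\frac12)$. There are $\Lambda,C,\delta_0>0$ with the following property. For $\delta\le\delta_0$, $\beta\le\bar\beta$, and $A\ge0$, define
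\[
\phi(x)\equiv\Lambda\sqrt{\beta x/\delta},\qquad F_A\equiv AR+\phi(R).
\]
At every $\theta$ with $R(\theta)\le M$, there is a change $Y=\zeta y_\perp+\xi y_\parallel$ of size at most $\delta$, with $|Y|\le C\sqrt\delta$, such that for every realization,
\begin{equation}\label{eq:move}
F_A(\theta+Y)\ge F_A(\theta)+(1-\eps)A\delta+\xi.
\end{equation}
\end{lemma}

\begin{proof}
Write $R$ and $g$ for the values at $\theta$, and $R'\equiv R(\theta+Y)$. Since $\dim H\ge2$, we can choose $y_\perp\in H$, measurably in $\theta$, with $g\cdot y_\perp=0$ and $\|y_\perp\|_\theta^2=(2-\eps)\delta$. If $\beta R>0$, let
\[
A'\equiv A+\phi'(R)=A+\frac\Lambda2\sqrt{\frac\beta{\delta R}},\qquad y_\parallel\equiv\frac g{A'|g|^2}.
\]
Otherwise let $y_\parallel\equiv0$. By Equation~\eqref{eq:push} and Lemma~\ref{lem:geom}(c), $|\xi y_\parallel|\le C\sqrt\delta/\Lambda$, with $C$ independent of $\Lambda$. For $\Lambda$ large and $\delta_0$ small, the same lemma gives $|Y|\le C\sqrt\delta$ and $(1-\eps)\delta\le D(\theta,Y)\le\delta$.

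Suppose that $\beta R>0$, and put $z\equiv g\cdot Y=\xi/A'$. By Equation~\eqref{eq:identity}, $R'\ge R+z+(1-\eps)\delta$. For $\Lambda$ large, $z^2/(4R)\le C\delta/\Lambda^2\le(1-\eps)\delta$, so
\[
R'\ge\Big(\sqrt R+\frac z{2\sqrt R}\Big)^2.
\]
It follows that $\phi(R')\ge\phi(R)+\phi'(R)z$. Therefore $F_A$ increases by at least $A'z+(1-\eps)A\delta$, which is Equation~\eqref{eq:move}.

If $\beta R=0$, then $R'\ge R+(1-\eps)\delta$. When $\beta=0$, this suffices because $\xi=0$. When $R=0$, we also have $\phi(R')\ge\Lambda\sqrt{\beta/2}\ge|\xi|$ for $\Lambda$ large.
\end{proof}

\subsection{Proofs}

\subsubsection{Proofs for Section~\ref{sec:model}}

\begin{proof}[Proof of Proposition~\ref{prop:speed}]
By Lemma~\ref{lem:geom}(c), every allowed change has $\|Y\|_\theta\le(1+o(1))\sqrt{2\delta}$. Lemma~\ref{lem:reflect}(b) gives the upper bound. For $\beta>0$, it is attained by $Y=\xi y/\alpha$, where $\|y\|_\theta=(1-o(1))\sqrt{2\delta}$ and $D(\theta,\pm y)\le\delta$.
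\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:search}]
(i) Let $Y$ be chosen among the variants $y_1,\dots,y_n$, and let $w$ be odd. The variables $w(y_j)$ are independent with a common symmetric law, so their quantile function satisfies $Q(1-u)=-Q(u)$ for almost every $u$. Since $w(Y)\le\max_jw(y_j)$,
\begin{align*}
\Ea e^{-w(Y)}&\ge\int_0^1nu^{n-1}e^{-Q(u)}\,du=\frac n2\int_0^1\big(u^{n-1}e^{-Q(u)}+(1-u)^{n-1}e^{Q(u)}\big)\,du\\
&\ge n\int_0^1\big(u(1-u)\big)^{(n-1)/2}\,du=e^{-\chi_n}.
\end{align*}
Apply Lemma~\ref{lem:reflect}(a).

(ii) The upper bounds follow from part (i). The lower bounds, proved below, use only changes of the form $\zeta y_\perp+\xi y_\parallel$ and only the properties of $\xi$ in Equation~\eqref{eq:push}. For $n=1$, these changes are symmetric because $\xi=0$. For $n\ge2$, the second inequality above is an equality for the logistic quantile function $Q(u)=\frac{n-1}2\log\frac u{1-u}$. Draw $\xi^{(1)},\dots,\xi^{(n)}$ from this law, clipped to $[-K,K]$, and draw independent fair signs $\zeta^{(j)}$. The variants $\zeta^{(j)}y_\perp+\xi^{(j)}y_\parallel$ are independent and symmetric. Keeping the first one with the largest $\xi^{(j)}$ gives a change of the required form with $\xi=\max_j\xi^{(j)}$. This push is bounded and has bias at most $\chi_n$ by the argument in (i). By dominated convergence, $b_K\equiv-\log\Ea e^{-\xi}\to\chi_n$ as $K\to\infty$. The lower-bound proofs therefore apply with the contribution $\beta/k$ replaced by $b_K/k$. Let $K\to\infty$ last.
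\end{proof}

\subsubsection{Proofs for Section~\ref{sec:rsi}}

\begin{proof}[Proof of Theorem~\ref{thm:law}]
(i) We allow the size limit to be $\delta_t$ in generation $t$. Take $h_t\equiv e^{-k(T-t)R}$. By Lemma~\ref{lem:reflect}(c) with $A=k(T-t+1)$, Lemma~\ref{lem:test} applies with $c_t=\beta+k(T-t+1)\delta_t$. Hence
\begin{equation}\label{eq:upper}
\Lc_T\le\Delta+\frac\beta k+\sum_{t=1}^T\frac{T-t+1}T\,\delta_t.
\end{equation}
Setting $\delta_t=\delta$ gives (i).

(ii) Let $v_*\equiv k\Delta+\beta+k\delta T/2$. The hypotheses imply that $\delta\to0$, that $Tv_*\to\infty$, and that $v_*/k$ is bounded. Fix $\eps\in(0,\frac16)$ and $M$ with $\eps kM\ge v_*$ along the whole sequence. In particular, $M\ge\Delta$. Let $T'\equiv\lfloor(1-\eps)T\rfloor$.

In generation $t\le T'$, an individual with $R\le M$ makes the change of Lemma~\ref{lem:move} with $A=A_t\equiv k(T'-t+1)$. All other changes are zero. Write $R_t\equiv R(\theta_t)$.

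A line of descent whose regret exceeds $M$ at some time up to $T'$ never changes again. On such a line, $k\sum_{t\le T}R_M(\theta_t)\ge k\eps TM\ge Tv_*$.

On every other line, sum Equation~\eqref{eq:move} over $t\le T'$. Since $\sum_{t\le T'}A_t(R_t-R_{t-1})=k\sum_{t\le T'}R_t-kT'\Delta$ and $\phi\ge0$,
\[
k\sum_{t\le T'}R_t+\phi(R_{T'})\ge kT'\Delta+(1-\eps)\frac{k\delta T'^2}2+\sum_{t\le T'}\xi_t.
\]
By the inequality of arithmetic and geometric means,
\[
\phi(R_{T'})\le k\eps TR_{T'}+\frac{\Lambda^2\beta}{4\eps k\delta T}\le k\sum_{T'<t\le T}R_t+o(1)\,\beta T,
\]
where the last step uses $k\delta T^2\to\infty$. Combining the two kinds of lines and using $\Ea e^{-\xi_t}=e^{-\beta}$,
\[
\Ea\exp\Big(-k\sum_{t\le T}R_M(\theta_t)\Big)\le e^{-Tv_*}+\exp\Big(-kT'\Delta-(1-\eps)\frac{k\delta T'^2}2-\beta T'+o(1)\,\beta T\Big).
\]
Because $(1-\eps)^3\ge1-3\eps$ and $Tv_*\to\infty$, the right side is eventually at most $e^{-(1-4\eps)Tv_*}$. Apply Lemma~\ref{lem:avg} with $\sigma=C\sqrt\delta$. Since $\beta\le v_*$ and $\sqrt{k\delta}=o(k\delta T)$, we obtain $k\Lc_T\ge(1-6\eps-o(1))v_*$. As $\eps$ is arbitrary, this matches (i).
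\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
(i) Fix $r$ and $\beta$. For $\bar r\in(r,2r]$, let $z\equiv\bar r-R(\theta)$, and define
\[
h(\theta)\equiv\begin{cases}e^{-A/z^2},&z>0,\\0,&z\le0.\end{cases}
\]
We claim that, for $A$ large and then $\delta_0$ small, both independent of $\bar r$ and $k$, every allowed change satisfies
\begin{equation}\label{eq:barrier}
\Ea h(\theta+Y)\ge e^{-\beta-z}h(\theta)\qquad\text{whenever }z>0.
\end{equation}
Given the claim, $z\le kz$ shows that Lemma~\ref{lem:test} applies with $h_t=e^{kR}h$ and $c_t=\beta+k\bar r$. Since $h(\theta_0)>0$, we get $\limsup_T\W_T\le\bar r+\beta/k$. Letting $\bar r\downarrow r$ proves (i).

To prove the claim, suppose first that $R(\theta)\ge r/2$, and put $u\equiv g(\theta)\cdot Y$. The space $H$ is a line and $|g(\theta)|\ge c$, so $|Y|\le C|u|$. By Equation~\eqref{eq:identity} and Lemma~\ref{lem:geom}, the change in regret, $x\equiv R(\theta+Y)-R(\theta)$, satisfies
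\[
u\le x\le u+C_1u^2,
\]
and $C_1|u|\le\frac12$ if $\delta_0$ is small. Let $u_0\equiv A^{-2/3}z^{5/2}$. Since $z\le2r$, we have $u_0\le z/4$ for $A$ large.

If $|u|\le u_0$, then $|x|\le2u_0\le z/2$, and Taylor's theorem gives
\[
\frac A{(z-x)^2}-\frac A{z^2}\le\frac{2A}{z^3}(u+C_1u_0^2)+\frac{192Au_0^2}{z^4}=\frac{2Au}{z^3}+A^{-1/3}(2C_1z^2+192z).
\]
For $A$ large, the last term is at most $z/2$, so $h(\theta+Y)/h(\theta)\ge e^{-2Au/z^3-z/2}$.

If $u<-u_0$, then $x\le-u_0/2$, and
\[
\log\frac{h(\theta+Y)}{h(\theta)}\ge\frac A{z^2}-\frac A{(z+u_0/2)^2}\ge\frac{Au_0}{8z^3}=\frac{A^{1/3}}{8\sqrt z}\equiv\log J.
\]

Use the notation of Lemma~\ref{lem:reflect}. The set $\{|u|\le u_0\}$ is symmetric and $u$ is odd, so $\int_{|u|\le u_0}ae^{-2Au/z^3}\ge\int_{|u|\le u_0}\sqrt{a\check a}$. On its complement,
\[
\int_{|u|>u_0}\sqrt{a\check a}=2\int_{u<-u_0}\sqrt{a\check a}\le J\int_{u<-u_0}a+\frac1J.
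\]
Discarding the changes with $u>u_0$ and adding the other two contributions,
\[
\frac{\Ea h(\theta+Y)}{h(\theta)}\ge e^{-z/2}\int\sqrt{a\check a}-\frac1J\ge e^{-\beta-z/2}-\frac1J.
\]
Now $1/J\le2/(\log J)^2=128A^{-2/3}z$, whereas $e^{-\beta-z/2}-e^{-\beta-z}\ge e^{-\beta-2r}z/2$. Equation~\eqref{eq:barrier} follows for $A$ large.

Finally, suppose that $R(\theta)<r/2$, so that $z>r/2$. By Lemma~\ref{lem:geom}, regret rises by at most $C\sqrt\delta$. With $A$ now fixed, a small $\delta_0$ ensures that $h(\theta+Y)\ge e^{-r/2}h(\theta)\ge e^{-z}h(\theta)$. This proves the claim.

(ii) Fix $k$ and $\eps\in(0,1)$. Let $g\equiv g(\theta_0)\ne0$ and $T'\equiv\lfloor(1-\eps)T\rfloor$. Take
\[
Y_t\equiv\frac{\xi_t\,g}{k(T-t+1)|g|^2}\quad\text{for }t\le T',
\]
and $Y_t\equiv0$ afterward. Then $|Y_t|\le C/T$. The size limit therefore holds for large $T$, and all lines stay in a set $\{R\le M\}$ that does not depend on $T$. By Equation~\eqref{eq:identity} at $\theta_0$,
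\[
k\sum_{t\le T}R(\theta_t)\ge kT\Delta+k\sum_{t\le T}g\cdot(\theta_t-\theta_0)=kT\Delta+\sum_{t\le T'}\xi_t.
\]
Lemma~\ref{lem:avg} applies with $v=k\Delta+\beta T'/T$ and $\sigma=C/T$. Letting $T\to\infty$ and then $\eps\to0$ gives $\liminf_T\W_T\ge\Delta+\beta/k$, which matches (i).
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:speed}}

\begin{proof}[Proof of Theorem~\ref{thm:frontier}]
The speed constraint says that $\delta T/2\ge L^2/(4T(1-e^{-2\beta}))$. Theorem~\ref{thm:law}(i) therefore bounds the infimum by $(1+1/T)u_T$. The inequalities $\max\{1,1/x\}\le1/(1-e^{-x})\le1+1/x$ for $x>0$ give
\[
\max\Big\{\frac L{\sqrt{2kT}},\frac{L^2}{4T}\Big\}\le u_T\le\frac L{\sqrt{2kT}}+\frac{L^2}{4T}.
\]
This proves the two asymptotic formulas for $u_T$, and shows that $u_T\to0$ and $kTu_T\to\infty$.

For the lower bound, take any sequence $(\delta,\beta)$ that satisfies the constraint. By passing to subsequences, we may assume that $k\delta T^2$ either tends to infinity or is bounded.

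In the first case, fix $K>0$, and put $\beta'\equiv\min\{\beta,K\}$ and $\delta'\equiv\min\{\delta,2u_T/T\}$. Then $\delta'T$ is bounded and $k\delta'T^2\to\infty$. We also have
\[
\beta'/k+\delta'T/2\ge(1-e^{-2K})u_T.
\]
This is immediate if $\delta'<\delta$ or if $(\delta',\beta')=(\delta,\beta)$. Otherwise the left side is at least $K/k+L^2/(4T)$, and we compare with the value at $\beta=K$ in the definition of $u_T$. Theorem~\ref{thm:law}(ii) gives $\W_T(\delta,\beta)\ge\W_T(\delta',\beta')\ge(1-e^{-2K}-o(1))u_T$, and $K$ is arbitrary.

In the second case, the constraint forces $k$ to be bounded and $\beta\ge\beta_0$ for some $\beta_0>0$. Use the push for $\beta_0$, and let $Y_t\equiv\xi_ty/(\alpha T)$, where $y\in H$ has length $L$. The size of this change is at most $L^2/(2T^2)\le\delta$. By Hoeffding's inequality and a union bound, outside an event of probability $e^{-cT}$ we have $|\theta_t-\theta_0|\ge c$, and hence $R(\theta_t)\ge c$, for all $t\in[T/2,T]$. Lemma~\ref{lem:avg} applies with $M=1$, $\sigma=L/T$, and a constant $v>0$. For small $\eps$, it shows that $\Lc_T$ is bounded away from zero, whereas $u_T\to0$.
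\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:capture}]
(i) This follows from Equation~\eqref{eq:upper}.

(ii) Replacing $\delta_t$ by $\min\{\delta_t,1\}$ preserves divergence, so assume that $\delta_t\le1$. Then $\sum_t\sqrt{\delta_t}=\infty$. Let $f(\tilde\theta)=\tilde p$, and choose $t_0$ and $y_1,\dots,y_{t_0}\in H$ with $|y_t|\le\sqrt{\delta_t}$ and $\sum_ty_t=\tilde\theta-\theta_0$.

For $t\le t_0$, let $Y_t\equiv\zeta_ty_t$, and record the signs in the design. The line whose signs are all positive arrives at $\tilde\theta$ and makes no further changes. Every other line continues with $Y_t\equiv\zeta_ty_\perp$, where $y_\perp\in H$ has length $\sqrt{\delta_t}$ and is orthogonal to $f(\theta_{t-1})-\tilde p$. All these changes are symmetric, obey the size limits by Lemma~\ref{lem:geom}(a), and do not depend on $p$, $k$, or the states.

Apply Equation~\eqref{eq:identity} and Lemma~\ref{lem:geom}(c) with $\tilde p$ in place of $p$. After time $t_0$, the divergence $\KL(\tilde p\,\|\,f(\theta_t))$ never decreases on a continuing line. For each $M$, it rises by at least $c_M\delta_t$ per generation while it is below $M$. It therefore tends to infinity uniformly over the continuing lines. Since it is at most $\max_i\log(1/f_i(\theta_t))$, there are deterministic numbers $M_t\to\infty$ with $\min_if_i(\theta_t)\le e^{-M_t}$ on all of them.

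Divide the generations after $t_0$ into blocks of length $d$, and call a block \emph{complete} if all $d$ states occur in it. By the strong law of large numbers, complete blocks have positive density with probability one. Each $\log f_i$ is $2$-Lipschitz, and $|Y_t|\le1$. Over the rounds of a complete block that starts at $t$, the product of the factors $f_X$ is therefore at most $e^{-M_t+2d}$ on every continuing line. Over any other block it is at most one.

Thus, with probability one, the total size of the continuing lines divided by $m^{kt}$ decays faster than every exponential. The corresponding quantity for the line at $\tilde\theta$ is at least a positive constant times $(\min_i\tilde p_i)^{kt}$. The share of the continuing lines therefore decays faster than every exponential, and so do $|\bar f_t-\tilde p|$ and $\KL(\tilde p\,\|\,\bar f_t)$.
\end{proof}

\subsubsection{Proofs for Section~\ref{sec:safety}}

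\begin{proof}[Proof of Theorem~\ref{thm:mutation}]
Write $\hat\theta\equiv\theta+Y$ and $\theta'\equiv\hat\theta+\eta G$, and abbreviate $R(\theta)$ to $R$.

(i) Let $M\equiv\bar\beta+2$. We may assume that $\omega\le1$, so that $\delta\le1$. If $R\le M$, Lemma~\ref{lem:geom}(c) places $\hat\theta$ in a fixed compact set, on which $|g(\hat\theta)|^2\ge c_0R(\hat\theta)$ for some $c_0>0$. Let
\[
A\equiv C_0\big(k+\sqrt k/\eta\big),\qquad C_0\equiv\max\{4/c_0,\ 2(\bar\beta+1)\}.
\]
By Equation~\eqref{eq:identity}, $R(\theta')\le R(\hat\theta)+\eta g(\hat\theta)\cdot G+\eta^2|G|^2/2$. Computing the Gaussian integral,
\[
\Ea\big[e^{-AR(\theta')}\mid\hat\theta\,\big]\ge(1+A\eta^2)^{-(d-1)/2}\exp\Big(-AR(\hat\theta)+\frac{A^2\eta^2|g(\hat\theta)|^2}{2(1+A\eta^2)}\Big).
\]
The fraction in the exponent is at least $\frac{c_0}4\min\{A^2\eta^2,A\}R(\hat\theta)\ge kR(\hat\theta)$. Lemma~\ref{lem:reflect}(c), with $A-k$ in place of $A$, now gives
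\[
\Ea e^{-AR(\theta')}\ge e^{kR-b}e^{-AR},\qquad b\equiv\beta+A\delta+dA\eta^2\le\beta+dC_0k\omega.
\]
If $\omega\le1/(dC_0)$, then $b\le k(\bar\beta+1)\le A/2$.

Let $h\equiv\max\{e^{-AR}-e^{-AM},0\}$. For $R\le M$,
\[
\Ea h(\theta')\ge e^{kR-b}e^{-AR}-e^{-AM}.
\]
If $kR\ge b$, the right side is at least $e^{kR-b}h(\theta)$. If $kR<b$, then $R\le M-1$, and $e^{-AM}\le e^{-A}e^{-AR}\le e^{-A/2}e^{kR-b}e^{-AR}$. In both cases, and trivially when $R>M$,
\[
\Ea h(\theta')\ge(1-e^{-A/2})e^{kR-b}h(\theta)\ge e^{kR-b-\omega}h(\theta),
\]
because $-\log(1-e^{-A/2})\le2/A\le\eta/\sqrt k\le\omega$.

Apply Lemma~\ref{lem:test} with $h_t=e^{kR}h$ for $t\ge1$ and $c_t=b+\omega$ for $t\ge2$. Let $h_0$ be the indicator of $\theta_0$. A finite $c_1$ works for all mechanisms, since $\theta_0+Y_1$ lies in a compact set and the Gaussian density is positive. Hence $\limsup_T\W_T^\eta\le(b+\omega)/k\le\beta/k+(dC_0+1)\omega$.

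(ii) Fix $K>0$ and $\eps\in(0,\frac12)$, and let
\[
A\equiv\min\{\sqrt{2k}/\eta,\ K/\delta\},\qquad v\equiv\beta+(1-\eps)\min\{\rho\sqrt{2k},K\},\qquad M\equiv v+3.
\]
Then $A\to\infty$ and $\beta+(1-\eps)A\delta\to v$. Individuals with $R\le M$ make the change of Lemma~\ref{lem:move}, and the others take $Y=0$. Below, $o(1)$ refers to $\delta\to0$ and is uniform in $\theta$.

By Equation~\eqref{eq:identity}, the Lipschitz bound on $\sqrt R$, and $\eta=o(\sqrt\delta)$,
\[
F_A(\theta')\ge F_A(\hat\theta)+u\cdot G-o(1)|G|,\qquad u\equiv A\eta\,g(\hat\theta).
\]
Since $g$ is Lipschitz and $|Y|\le C\sqrt\delta$, Lemma~\ref{lem:geom}(b) gives $|u|^2/2\le k\min\{R,2\}+o(1)$. In particular, $u$ is bounded, and shifting the Gaussian gives
\[
\Ea\big[e^{-u\cdot G+o(1)|G|}\mid\hat\theta\,\big]=e^{|u|^2/2}\,\Ea\big[e^{o(1)|G-u|}\mid\hat\theta\,\big]\le e^{k\min\{R,2\}+o(1)}.
\]
Together with Equations~\eqref{eq:push} and~\eqref{eq:move}, this yields
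\begin{equation}\label{eq:mutstep}
\Ea e^{-F_A(\theta')}\le\exp\big(-F_A(\theta)+k\min\{R,2\}-v\,\mathbf 1\{R\le M\}+o(1)\big).
\end{equation}

Let $h\equiv e^{-F_A}+h_*$, where $h_*\equiv e^{-AM-\phi(M)}$. If $R\le M-1$, then $h_*\le e^{-A}e^{-F_A(\theta)}$, so Equation~\eqref{eq:mutstep} gives $\Ea h(\theta')\le e^{kR-v+o(1)}h(\theta)$. If $R>M-1$, it gives $\Ea h(\theta')\le e^{2k+o(1)}h(\theta)$, and $2k\le k(M-1)-v$. Thus, for every $\theta$,
\[
\Ea h(\theta')\le e^{kR_M(\theta)-v+o(1)}h(\theta).
\]
Iterating this inequality and using $h_*\le h\le2$,
\[
\Ea\exp\Big(-k\sum_{t=1}^TR_M(\theta_t)\Big)\le\frac{2e^{kM}}{h_*}\,e^{-T(v-o(1))}.
\]
The prefactor does not depend on $T$. Lemma~\ref{lem:avg}, with $\sigma=C\sqrt\delta\ge\eta$, gives $\liminf_Tk\Lc_T\ge(1-\eps)v-\eps\beta-o(1)$. Let $\delta\to0$, then $\eps\to0$ and $K\to\infty$.

The final statement of the theorem follows from (i) and (ii), because $\omega\to0$ when $\rho=0$.
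\end{proof}

\end{document}
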